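\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\def\ep{\varepsilon}\def\Om{\Omega}\def\RR{\mathbb R}\def\B{\mathcal B}
\DeclareMathOperator{\dive}{div}\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\cov}{cov}\DeclareMathOperator{\var}{var}\DeclareMathOperator{\spt}{spt}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\theoremstyle{definition}\newtheorem{Rem}[Thm]{Remark}

\title{Stable nonexistence of optimal coefficients for elliptic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We look for a coefficient $\alpha\le a\le\beta$ that brings the solution of $-\dive(a\nabla u)=f$ as close as possible to a target $w$. In dimension three, for $\beta/\alpha$ close to one, we prove that no optimal coefficient exists for any $(f,w)$ in a nonempty open subset of $L^q\times L^q$, $q>3$. The obstruction is the non-integrability of the optimal layers. In the energy problem, where the layers are integrable, a generic datum does have an optimal coefficient. The main tool is an $H^1$ regularity theorem for relaxed solutions. It holds, for $\beta/\alpha$ close to one, for general non-self-adjoint costs in every dimension.
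\end{abstract}
\maketitle

\section{Introduction}

Since the counterexamples of Murat \cite{Mur} it has been known that a control problem in the coefficient of an elliptic equation may have no solution. Buttazzo, Casado-D\'iaz and Maestre \cite{BCM} recently showed that an arbitrarily small smooth perturbation of the compliance can destroy existence. Such examples are usually taken to represent the typical situation, and they are the reason for relaxing the problem by homogenization. They concern particular data, however. We ask whether nonexistence can survive \emph{every} small perturbation of the data in a Lebesgue space.

\subsection{Position of the problem}
Let $\Om\subset\RR^d$, $d\ge2$, be bounded and open, $0<\alpha<\beta$, and $\gamma\in\RR$. The state equation is
\begin{equation}\label{pde}
-\dive(a\nabla u)=f,\qquad u\in H^1_0(\Om),
\end{equation}
and the general problem is
\begin{equation}\label{gen}
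\min\Big\{\int_\Om\big(j(x,u)+\gamma a\big)\,dx\ :\ \alpha\le a\le\beta,\ u\text{ solves \eqref{pde}}\Big\}.
\end{equation}
The model case, the one treated in \cite{Mur}, is
\begin{equation}\label{track}
\min\Big\{\frac12\int_\Om|u-w|^2\,dx\ :\ \alpha\le a\le\beta,\ u\text{ solves \eqref{pde}}\Big\}.
\end{equation}

\begin{Thm}\label{main}
Let $d=3$ and $3<q<\infty$. There is $\delta_0=\delta_0(q)>0$ with the following property. If $\beta/\alpha\le1+\delta_0$, then for every $\Om$ there is a nonempty open set $\mathcal O\subset L^q(\Om)\times L^q(\Om)$ such that problem \eqref{track} has no solution for any $(f,w)\in\mathcal O$.
\end{Thm}

This is not a matter of continuity. The relaxed solution depends on the data only weakly, and a small oscillating perturbation may resolve a laminate into actual layers. In Section \ref{sen} we show that this does happen for the energy problem: there, \emph{no} counterexample is stable in $L^q$.

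What prevents it in Theorem \ref{main} is that the optimal layers form a non-integrable field of planes. To use this we need regularity for the relaxed solutions of a problem that has no convex formulation. After some preparation in Section \ref{sgen}, we prove it in Section \ref{sreg} for every $d$, $j$ and $\gamma$ (Theorem \ref{reg}). Section \ref{stw} bounds the twist of the layers without using derivatives of the data, and Section \ref{snon} contains the proof of Theorem \ref{main}.

Throughout, $\rho(z)=c(1-|z|^2)_+^3$ has integral one, $\rho_\ep=\ep^{-d}\rho(\cdot/\ep)$, and $\hat V=V/|V|$.

\section{The energy problem}\label{sen}

Take $j(x,s)=-f(x)s$ and $\gamma<0$. Then \eqref{gen} amounts to minimizing $\int_\Om(F_0(\nabla v)-fv)$ over $H^1_0(\Om)$, where $F_0(\xi)=\frac12\min_{\alpha\le a\le\beta}a(|\xi|^2+\gamma)$. The convex hull $F$ of $F_0$ satisfies $0\le D^2F\le\beta I$. It differs from $F_0$ only on an open annulus $\Sigma$, where it is affine along rays (see \cite{GKR} or \cite[Example 2.8]{BCM}). For $f=1$ and smooth simply connected domains, a nonconstant optimal coefficient exists only in a ball; see \cite{MT}, \cite{Cas} for the precise statements. For generic data the opposite is true.

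\begin{Thm}\label{energy}
Let $2\le q<\infty$, with $d,\alpha,\beta$ arbitrary. The energy problem has an optimal coefficient for every $f$ in a residual subset of $L^q(\Om)$.
\end{Thm}

\begin{proof}
Put $I_f(v)=\int_\Om(F(\nabla v)-fv)$. By Mazur's theorem the concave function $f\mapsto\min I_f$ is G\^ateaux differentiable on a residual set, and there the minimizer $u$ is unique. The least $H^1_0$ norm of a minimizer is lower semicontinuous in $f$, hence continuous on a residual set. Fix $f$ in both sets. Then, as $f'\to f$, the minimizers of $I_{f'}$ of least norm tend to $u$ strongly in $H^1_0(\Om)$. It is enough to show that $\nabla u\notin\Sigma$ a.e.

Let $\sigma=DF(\nabla u)$ and $\mathcal D_x(\xi)=F(\xi)-F(\nabla u(x))-\sigma(x)\cdot(\xi-\nabla u(x))$. This function is convex and nonnegative, $\mathcal D_x(\xi+\xi')\le2\mathcal D_x(\xi)+\beta|\xi'|^2$, and $I_f(v)-I_f(u)=\int\mathcal D_x(\nabla v)$. Writing $\Delta_h$ for a finite difference, we have $\mathcal D_x(\nabla u(x+h))\le\Delta_h\sigma\cdot\Delta_h\nabla u$. Testing $-\dive\Delta_h\sigma=\Delta_hf$ with a cut-off of $\Delta_hu$ shows that the integral of this product over a compact set is $o(|h|)$.

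Take $\zeta\in C_c^\infty(\Om;[0,1])$, a constant $\vartheta$, and a small multiple $b$ of any function in $C_c^\infty(\Sigma)$. Let $u_\ep=\rho_\ep*u$, let $u'_\ep(x)$ be the mean of $u$ on $B_\ep(x)$, and set
$$v_\ep=u+\frac\zeta2\Big(u_\ep+u'_\ep-2u+\ep\,b(\nabla u_\ep)\sin\Big(\frac{u_\ep}\ep+\vartheta\Big)\Big),\qquad\omega_\ep=\cos\Big(\frac{u_\ep}\ep+\vartheta\Big).$$
Up to $O(\ep)$ in $L^2$, $\nabla v_\ep$ is a convex combination of $\nabla u$ and of
$$V_1=(1+b\,\omega_\ep)\nabla u_\ep,\qquad V_2=\nabla u'_\ep+\ep\sin(u_\ep/\ep+\vartheta)\,D^2u_\ep\,Db.$$
Since $\mathcal D_x$ is affine and nonnegative on the radial segments of $\Sigma$, we have $\mathcal D_x(V_1)\le2\mathcal D_x(\nabla u_\ep)$. Since $Db$ is small, $V_2$ is, like $\nabla u_\ep$, an average of $\nabla u$ on $B_\ep(x)$ against a probability density bounded by $C\ep^{-d}$. Jensen's inequality gives $I_f(v_\ep)=I_f(u)+o(\ep)$. Moreover $\nabla(v_\ep-u)=\omega_\ep V+o(1)$ in $L^2$, with $V=\frac12\zeta b(\nabla u)\nabla u$.

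Fix $\theta>0$ and put $K=\spt\zeta$, $\Gamma_\ep=\rho_{\theta\ep}*\nabla(v_\ep-u)$ and $g_\ep=-\ep\dive(\rho_{\theta\ep}*(1_K\hat\Gamma_\ep))$, with $\hat0=0$. The functions $g_\ep$ are uniformly bounded. If $t>0$ and $z$ minimizes $I_{f+tg_\ep}$, comparison with $v_\ep$ gives
$$t\ep\int_K|\Gamma_\ep|=t\int g_\ep(v_\ep-u)\le t\int g_\ep(z-u)+o(\ep)\le t\ep\|\nabla(z-u)\|_{L^1}+o(\ep).$$
Taking $t$ small and $z$ of least norm, we get $\Gamma_\ep\to0$ in $L^1(K)$. As $\ep\nabla\omega_\ep$ is bounded in $L^2$, it follows that $\limsup\|\omega_\ep V\|_{L^1}\le C\theta$. Thus $\omega_\ep V\to0$ both for $\vartheta=0$ and for $\vartheta=\pi/2$, and so $V=0$.
\end{proof}

\begin{Rem}
Generic existence is classical when the perturbation acts on the control \cite{Bar} or on the gradient of the state \cite{Tar}. Theorem \ref{energy} concerns a compact perturbation. It depends on the optimal layers being the level surfaces of a function, namely $u$.
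\end{Rem}

\section{The general problem}\label{sgen}

From now on $f\in L^q(\Om)$ with $d<q<\infty$, so that the states are uniformly bounded. The integrand $j$ is measurable in $x$ and $C^1$ in $s$, with $j(\cdot,0)\in L^1$ and $\sup_{|s|\le k}|\partial_sj(\cdot,s)|\in L^q$ for every $k$. After rescaling, $\alpha\beta=1$.

Let $\B$ be the convex set of pairs $(\mu,A)$, with $A$ a symmetric matrix, such that
$$\alpha\le\mu\le\beta,\qquad\kappa^{-1}I\le A\le\mu I,\qquad\text{where }\kappa=\alpha+\beta-\mu.$$
It contains $(a,aI)$ for $a\in[\alpha,\beta]$. The relaxed problem is
\begin{equation}\label{rel}
\min\Big\{\int_\Om(j(x,u)+\gamma\mu)\ :\ (\mu,A)\in L^\infty(\Om;\B),\ -\dive(A\nabla u)=f,\ u\in H^1_0(\Om)\Big\}.
\end{equation}
We use the following known facts (\cite{MT}, \cite[Chapter 3]{All}, \cite[Section 3]{BCM}). The set $L^\infty(\Om;\B)$ is sequentially compact for weak-$*$ convergence of $\mu$ and $G$-convergence of $A$. The minimum in \eqref{rel} equals the infimum in \eqref{gen}. Given a solution of \eqref{rel}, define the adjoint state $u^*\in H^1_0(\Om)$ by
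$$-\dive(A\nabla u^*)=f^*:=\partial_sj(x,u),$$
and write $\xi=\nabla u$, $\sigma=A\xi$, $\xi^*=\nabla u^*$, $\sigma^*=A\xi^*$. Then, for a.e. $x$,
\begin{equation}\label{max}
(\mu(x),A(x))\text{ maximizes }A'\xi(x)\cdot\xi^*(x)-\gamma\mu'\text{ over }(\mu',A')\in\B.
\end{equation}

Where $\xi,\xi^*\ne0$ we put $\lambda=|\xi|/|\xi^*|$ and
$$Y=\frac{\xi+\lambda\xi^*}2,\qquad Z=\frac{\xi-\lambda\xi^*}{2\kappa},\qquad Y^*=\frac Y\lambda,\qquad Z^*=-\frac Z\lambda,$$
as well as $X=Y+Z$ and $X^*=Y^*+Z^*$. Then $Y\cdot Z=0$ and $\lambda A'\xi\cdot\xi^*=A'Y\cdot Y-\kappa^2A'Z\cdot Z$. So \eqref{max} says that $AY=\mu Y$, $AZ=Z/\kappa$, and that $\mu$ maximizes
\begin{equation}\label{conc}
\mu'\mapsto\mu'(|Y|^2-\lambda\gamma)-\frac{\kappa^2|Z|^2}{\alpha+\beta-\mu'}.
\end{equation}
The derivative of this concave function at $\mu$ is $|Y|^2-|Z|^2-\lambda\gamma=\lambda(X\cdot X^*-\gamma)$. We obtain
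\begin{gather}
\xi=Y+\kappa Z,\quad\sigma=\mu Y+Z,\quad Y=\frac{|X|}2(\hat X+\hat X^*),\quad Z=\frac{|X|}2(\hat X-\hat X^*),\label{YZ}\\
\mu=\beta\ \text{ if }X\cdot X^*>\gamma,\qquad\mu=\alpha\ \text{ if }X\cdot X^*<\gamma.\label{sign}
\end{gather}
These relations remain true when starred and unstarred quantities are exchanged. The vector $Y$ is the part of the gradient tangent to the layers, and $Z$ is the part of the flux normal to them. They are the classical non-oscillating quantities of a laminate.

We now fix $N\ge2$, and then $\delta>0$ small in terms of $d,q,N$, and we assume
$$\beta/\alpha\le1+\delta/4.$$
Let $\|\cdot\|_{p,B}$ be the $L^p$ norm for the normalized measure on $B$. A ball $B\Subset\Om$ of radius $r_0$ is called \emph{flat} if there are nonzero vectors $E,E^*$ with
\begin{equation}\label{flat}
\|\xi-E\|_{2,B}+r_0\|f\|_{q,B}\le\delta|E|,\qquad\|\xi^*-E^*\|_{2,B}+r_0\|f^*\|_{q,B}\le\delta|E^*|.
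\end{equation}
We denote by $U$ the concentric open cube of diameter $r_0/2$, and by $\zeta$ a function in $C_c^\infty(U;[0,1])$. Constants $C$, and those implicit in $O(\cdot)$, depend only on $d,q$. Constants $M$ may also depend on $N,\delta,\Om,B,\zeta,E,E^*$ and on a bound for the $L^q$ norms of $f,f^*$.

\begin{Lem}\label{bmo}
Let $B$ be flat. Then $\xi,\xi^*\ne0$ a.e. in $\frac34B$, and the following hold, together with their starred versions.
\begin{enumerate}
\item[(i)] For every ball $B'$ centered in $U$ with radius at most $r_0/4$, the mean $X_{B'}$ is nonzero and $\|X-X_{B'}\|_{2,B'}\le C\delta|X_{B'}|$.
\item[(ii)] The $BMO(U)$ seminorms of $\log|X|$ and $\hat X$ are at most $C\delta$. The $L^p(U)$ norms of $|X|^{\pm1}$ are at most $M$ for $p\le1/(C\delta)$.
\item[(iii)] If $\gamma=0$ and $E\cdot E^*=0$, then $|\hat X\cdot\hat X^*|\le C\delta$ a.e. in $U$.
\end{enumerate}
\end{Lem}

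\begin{proof}
Fix $x\in\frac34B$ and $r\le r_0/4$. Let $\xi_r,\xi^*_r$ be the means on $B_r(x)$ and set
$$\Delta=\frac{|\xi-\xi_r|}{|\xi_r|}+\frac{|\xi^*-\xi^*_r|}{|\xi^*_r|},\qquad\mathcal E(r)=\|\Delta\|_{2,B_r}+Lr\Big(\frac{\|f\|_{q,B_r}}{|\xi_r|}+\frac{\|f^*\|_{q,B_r}}{|\xi^*_r|}\Big).$$
For any constant $a_0\in[\alpha,\beta]$, the gradient of the harmonic replacement of $u$ in $B_r(x)$ differs from $\xi$ by at most $C(\|(A-a_0I)\xi\|_{2,B_r}+r\|f\|_{q,B_r})$ in $\|\cdot\|_{2,B_r}$. Use the interior estimates for harmonic functions and $q>d$, choosing first $\theta$ small and then $L$ large. As long as $\mathcal E(r)$ is small, we get
\begin{equation}\label{dec}
\mathcal E(\theta r)\le\tfrac13\mathcal E(r)+C\big\||A-a_0I|(1+\Delta)\big\|_{2,B_r},\qquad|\xi_{\theta r}-\xi_r|\le C\mathcal E(r)|\xi_r|.
\end{equation}
Since $\mathcal E(r_0/4)\le C\delta$ and $|A-a_0I|\le C\delta$, induction shows that the means never vanish and that $\mathcal E(r)\le C\delta$ for all $r$. Hence $\{\xi=0\}$ and $\{\xi^*=0\}$ have no density points in $\frac34B$. As $|X-\xi|\le C\delta|\xi|$, we obtain (i) and the bound for $\hat X$.

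By (i), $\log|X|$ is within $C\delta$ of a constant on three quarters of each subcube of $U$. By the John--Str\"omberg theorem \cite{Str}, this property bounds the $BMO$ seminorm by $C\delta$. The John--Nirenberg inequality gives the rest of (ii).

For (iii) let $c_r=\hat\xi_r\cdot\hat\xi^*_r$, so that $|\hat X\cdot\hat X^*-c_r|\le C(\delta+\Delta)$. Suppose $|c_r|\ge k\delta$, where $k=k(d,q)$ is large. By \eqref{sign} there is $a_0\in\{\alpha,\beta\}$ such that $A=a_0I$ wherever $\Delta\le k\delta/C$. Thus $|A-a_0I|(1+\Delta)\le C(k^{-1}+\delta)\Delta$, and \eqref{dec} gives $\mathcal E(\theta r)\le\frac12\mathcal E(r)$. Now $|c_{\theta r}-c_r|\le C\mathcal E(r)$ always holds. So along any run of consecutive radii $\theta^ir_0/4$ on which $|c_r|\ge k\delta$, the value $c_r$ changes by at most $C\delta$. Since $|c_{r_0/4}|\le C\delta$, we have $|c_r|\le C\delta$ at all these radii, and (iii) follows at Lebesgue points.
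\end{proof}

The next lemma is a weighted form of the Jacobian estimate of \cite{CLMS}. The proof is the conjugation argument of \cite{CRW}.

\begin{Lem}\label{jac}
Let $W>0$ and $|c|\le1$ on a cube, and suppose that $\log W$ and $c$ have $BMO$ seminorm at most $\eta\le1/C$. For compactly supported $v,v'\in H^1$ with gradients in $L^2(W\,dx)$,
$$\Big|\int cW(\partial_iv\,\partial_kv'-\partial_kv\,\partial_iv')\Big|\le C\eta\int W(|\nabla v|^2+|\nabla v'|^2).$$
\end{Lem}

\begin{proof}
Writing $cW=(2+c)W-2W$, we may take $c=1$. Extend $W$ to $\RR^d$ by reflections. Let $T_0$ be the orthogonal projection of $L^2(\RR^d)^d$ onto gradients. By the John--Nirenberg inequality and the $A_2$ theory of singular integrals \cite[Chapter V]{Ste}, $T_z=W^zT_0W^{-z}$ is holomorphic in $|z|<1/(C\eta)$, with norm at most $C$. Hence $\|T_{1/2}-T_0\|\le C\eta$. The Jacobian has the form $\nabla v\cdot S$ with $\dive S=0$. The fields $V=W^{1/2}\nabla v$ and $V'=W^{1/2}S$ satisfy $T_{1/2}V=V$ and $T_{1/2}V'=0$. Therefore $(V,V')=((T_{1/2}-T_0)V,V')+(V,(T_0-T_{1/2})V')$.
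\end{proof}

\section{Regularity of the relaxed solutions}\label{sreg}

\begin{Thm}\label{reg}
There is $\delta_0(d,q)>0$ such that the following holds when $\beta/\alpha\le1+\delta_0$. Let $(\mu,A)$ solve \eqref{rel} and assume $f,f^*\in H^1_{loc}(\Om)$. Then $\{\nabla u\ne0,\ \nabla u^*\ne0\}$ coincides up to a null set with an open set $\Om_0$, and
$$Y,\ Z,\ Y^*,\ Z^*,\ \log\lambda\in H^1_{loc}(\Om_0),\qquad Y\cdot\nabla\mu,\ Z\wedge\nabla\mu\in L^2_{loc}(\Om_0).$$
\end{Thm}

Here $Y\cdot\nabla\mu$ means $\dive(\mu Y)-\mu\dive Y$, and $Z\wedge\nabla\mu$ is defined in the same way with the curl. The assumption on $f^*$ holds if $\partial_sj$ is locally Lipschitz in $(x,s)$.

\begin{Rem}
For the compliance problem $Y=\nabla u$, and for the energy problem $Z=\sigma$. In these two cases $H^1$ regularity is known for every $\beta/\alpha$; see \cite{Cas}, \cite{Cas2}, and \cite{CM} for scalar variational problems. Those proofs use convex formulations that exist because $u^*=\pm u$. We know of no earlier result of this kind for a general cost. Small contrast is studied in \cite{AG} by expanding the problem to second order, whereas here the problem is kept exact.
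\end{Rem}

We work in a flat ball, with $x$ in a cube $U'\Subset U$ containing $\spt\zeta$ and with $\ep$ small. We use mollification commutators, in the manner of \cite{CET}:
$$\bar v(x)=\langle v\rangle=\int\rho_\ep(x-y)v(y)\,dy,\qquad\cov(v,v')=\langle vv'\rangle-\langle v\rangle\langle v'\rangle,\qquad\var v=\cov(v,v).$$
The product of two vectors is the scalar product. Let $Y_0,Z_0,Y_0^*,Z_0^*$ be obtained from $\bar X(x),\bar X^*(x)$ by the last two formulas in \eqref{YZ}, and put
$$\Delta(y)=\frac{|X(y)-\bar X|}{|\bar X|}+\frac{|X^*(y)-\bar X^*|}{|\bar X^*|},\qquad D(x)=\langle\Delta^2\rangle^{1/2}.$$
Lemma \ref{bmo} gives $D\le C\delta$ and $\log|\bar X|=\langle\log|X|\rangle+O(\delta)$. Hence $|\bar X|$ and $|\bar X^*|$ satisfy the bounds of Lemma \ref{bmo}(ii) on $U'$. By \eqref{YZ}, and because $\int|\nabla\rho|^2/\rho<\infty$,
\begin{equation}\label{lip}
|Y-Y_0|+|Z-Z_0|\le C|\bar X|\Delta,\qquad\ep(|\nabla\bar X|+|\nabla Y_0|+|\nabla Z_0|)\le C|\bar X|D.
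\end{equation}

\begin{Lem}\label{key}
Let $\Pi=|\bar X|^{2b}|\bar X^*|^{2b^*}$ with $|b|,|b^*|\le N$, and let $W=\Pi/|\bar X|^2$, $W^*=\Pi/|\bar X^*|^2$. Then
$$\mathcal I_\ep:=\int\zeta^2\Pi D^2\le C\Big|\int\zeta^2W\cov(f,u)\Big|+C\Big|\int\zeta^2W^*\cov(f^*,u^*)\Big|+M\ep^2.$$
\end{Lem}

\begin{proof}
The first two steps are pointwise in $x$, and they are homogeneous under multiplication of $u$ and $u^*$ by positive constants. In proving them we assume $|\bar X|=|\bar X^*|=1$ at $x$. Then $Y_0^*=Y_0$, $Z_0^*=-Z_0$ and $\bar X^*=Y_0-Z_0$. We write
\begin{equation}\label{fr}
\sigma=X+(\mu-1)Y_0+S,\qquad\xi=X+(\kappa-1)Z_0+T,
\end{equation}
where $S=(\mu-1)(Y-Y_0)$ and $T=(\kappa-1)(Z-Z_0)$ are $O(\delta\Delta)$.

\emph{Step 1: a lower bound.} We claim that
\begin{equation}\label{coer}
\frac{\cov(\sigma,\xi)}{|\bar X|^2}+\frac{\cov(\sigma^*,\xi^*)}{|\bar X^*|^2}\ge\frac{D^2}4.
\end{equation}
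Since $Y_0\cdot Z_0=0$ and $\mu+\kappa$ is constant,
$$\cov(\sigma,\xi)=\var X+\cov(\mu,X\cdot\bar X^*)+\cov(\mu,Y_0\cdot T-Z_0\cdot S)+O(\delta D^2).$$
Add the starred identity. The first terms give at least $D^2/2$. The second terms give $\cov(\mu,X\cdot X^*)+O(\delta D^2)$, and this covariance is nonnegative by \eqref{sign}. The third terms give
$$\cov\big(\mu,(\kappa-1)Y_0\cdot(Z+Z^*)-(\mu-1)Z_0\cdot(Y-Y^*)\big).$$
Now $Z+Z^*=\frac12(|X|-|X^*|)(\hat X-\hat X^*)$, where $|X|-|X^*|$ and $Y_0\cdot(\hat X-\hat X^*)$ are both $O(\Delta)$. In the same way $Z_0\cdot(Y-Y^*)=O(\Delta^2)$. So the third terms are $O(\delta D^2)$, and \eqref{coer} follows.

\emph{Step 2: the divergence structure.} The state equation gives
\begin{equation}\label{dc}
\cov(\sigma,\xi)=\dive\cov(\sigma,u)+\cov(f,u).
\end{equation}
Let $\tilde\rho=\frac c8(1-|z|^2)_+^4$ and $\tilde v=\tilde\rho_\ep*v$, so that $\langle v(y)(y-x)\rangle=\ep^2\nabla\tilde v$. We claim that
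\begin{equation}\label{flux}
\cov(\sigma,u)=\ep^2\mathcal N-\ep^2\tilde f\bar X+\dive\mathsf A+O(\ep\delta D|\bar X|^2),
\end{equation}
where $\mathcal N=(\bar X\cdot\nabla)\tilde X-\bar X\dive\tilde X$ and $\mathsf A$ is a locally Lipschitz skew-symmetric matrix field, whose divergence is taken by rows.

Put $\varphi(y)=u(y)-\bar X(x)\cdot y$, $v(x)=\frac12\var\varphi$, $\Lambda=\cov(\mu,\varphi)$ and $K=Y_0\otimes Z_0-Z_0\otimes Y_0$. The Poincar\'e inequality for the weight $\rho$ gives
\begin{equation}\label{poi}
v\le C_0\ep^2(D^2+\delta^2|Z_0|^2)\le C\ep^2\delta^2.
\end{equation}
We have $\cov(\sigma,u)=\ep^2(\bar X\cdot\nabla)\tilde\sigma+\cov(\sigma,\varphi)$ and $\dive\tilde\sigma=-\tilde f$. By \eqref{fr},
\begin{gather*}
(\bar X\cdot\nabla)\tilde\sigma-\bar X\dive\tilde\sigma=\mathcal N+K\nabla\tilde\mu+O(\delta D/\ep),\\
\cov(\sigma,\varphi)=Y_0\Lambda+O(\ep\delta D).
\end{gather*}
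To treat $Y_0\Lambda$, observe that $\partial_iv=\cov(\xi_i,\varphi)-\partial_i\bar X\cdot\cov(y,\varphi)$. Hence
$$\nabla v=-Z_0\Lambda+O(D\sqrt v).$$
On $\{Z_0\ne0\}$ let $\Xi=\min\{v/|Z_0|^2,\,2C_0\ep^2\delta^2\}$. Where the first value is the smaller one,
$$\nabla\Xi=-Z_0\Lambda/|Z_0|^2+O(\ep\delta D/|Z_0|).$$
Since $KZ_0=|Z_0|^2Y_0$ and $|K|\le C|Z_0|$, this gives $Y_0\Lambda=-K\nabla\Xi+O(\ep\delta D)$. At all other points, including those where $Z_0=0$, \eqref{poi} implies $v\le2C_0\ep^2D^2$, so that $\Lambda=O(\ep\delta D)$. There $\nabla\Xi=0$ a.e. where it is defined.

Therefore \eqref{flux} holds with
$$\mathsf A=\Big(\ep^2\Big(\tilde\mu-\int\tilde\rho\Big)-\Xi\Big)K,$$
extended by zero to $\{Z_0=0\}$. Indeed, the scalar factor is $O(\ep^2\delta)$ and $\nabla K=O(D/\ep)$. The field $\mathsf A$ is continuous and has locally bounded gradient on $\{Z_0\ne0\}$, so it is locally Lipschitz.

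\emph{Step 3: integration.} Insert \eqref{flux} in \eqref{dc} and test with $\zeta^2W$. We have $\dive\dive\mathsf A=0$ and $|\nabla W|\le CNWD/\ep$. So the second and fourth terms of \eqref{flux} contribute at most
\begin{equation}\label{err}
CN\delta\,\mathcal I_\ep+M\ep\,\mathcal I_\ep^{1/2}+M\ep^2.
\end{equation}
Finally, $\dive\mathcal N=\sum_{i,k}(\partial_k\bar X_i\,\partial_i\tilde X_k-\partial_i\bar X_i\,\partial_k\tilde X_k)$ is a sum of Jacobians. Apply Lemma \ref{jac} to $\zeta\bar X_i$ and $\zeta\tilde X_k$, with $\eta=CN\delta$. Since $|\tilde X|\le C|\bar X|$ and $\ep|\nabla\tilde X|\le C|\bar X|D$, the contribution of $\ep^2\mathcal N$ is also bounded by \eqref{err}. The starred term is treated in the same way. We conclude by \eqref{coer}, as $N\delta$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{reg}]
Let $\Om_0$ be the union of the cubes $U$ of all flat balls. It contains every $L^2$ Lebesgue point of $(\xi,\xi^*)$ at which both vectors are nonzero. Conversely, $\xi,\xi^*\ne0$ a.e. in $\Om_0$ by Lemma \ref{bmo}.

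Since $f\in H^1_{loc}$ and $\var u\le C\ep^2|\bar X|^2$, and likewise with stars, Lemma \ref{key} shows that $\mathcal I_\ep/\ep^2$ is bounded. Let $\ep\to0$ and use \eqref{lip}. We find that
\begin{equation}\label{H1}
\log|X|,\quad\log|X^*|,\quad|X|^b|X^*|^{b^*}\,\Gamma(\hat X,\hat X^*)\quad\text{belong to }H^1_{loc}(U)
\end{equation}
for every Lipschitz function $\Gamma$ and all $|b|,|b^*|\le N$. The statement on $\mu$ follows from $\dive(\mu Y)=-f-\dive Z$ and $\curl(\kappa Z)=-\curl Y$.
\end{proof}

Without derivatives of the data, half a derivative remains.

\begin{Pro}\label{half}
Consider a sequence of relaxed solutions for which $B$ is flat with the same $E,E^*$, and for which $f_n,f_n^*$ converge in $L^q(\Om)$. Then $Y_n,Z_n,Y_n^*,Z_n^*$ are precompact in $H^{1/2}_{loc}(U)$.
\end{Pro}

\begin{proof}
We omit $n$ and take $\Pi=|\bar X|^2$ or $\Pi=|\bar X^*|^2$. Let $W^0$ be defined as $W$, but with $X,X^*$ in place of their averages, and put $g=\zeta^2W^0f$. Then
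$$\zeta^2W\cov(f,u)-\cov(g,u)=\Big\langle\big(\zeta^2W(x)-\zeta^2W^0(y)\big)f(y)\big(u(y)-\bar u(x)\big)\Big\rangle.$$
By the mean value theorem and Lemma \ref{bmo}(ii), the first factor is at most $\zeta(x)\Pi^{1/2}\Delta+\ep$ times a function bounded in $L^p(\rho_\ep(x-y)\,dy\,dx)$. The same bound holds for $(u(y)-\bar u(x))/\ep$. Here $p$ is as large as we need if $\delta$ is small. Since $q>2$, the integral of the difference is at most $M\ep(\mathcal I_\ep^{1/2}+\ep)$.

Let $\mathcal F$ be the Fourier transform. By Plancherel's theorem,
$$\Big|\int_{\RR^d}\cov(g,u)\Big|\le C\int\min(1,\ep^2|k|^2)|\mathcal Fg||\mathcal Fu|\,dk.$$
Lemma \ref{key} therefore gives, for small $\ep_0$,
\begin{equation}\label{tail}
\int_0^{\ep_0}\mathcal I_\ep\frac{d\ep}{\ep^2}\le M\big\|\min(1,\ep_0|k|)(|\mathcal Fg|+|\mathcal Fg^*|)\big\|_{L^2}+M\ep_0.
\end{equation}
By \eqref{lip}, the left-hand side controls $\iint|V(y)-V(y')|^2|y-y'|^{-d-1}$ over $|y-y'|<\ep_0/2$, on compact subsets of the interior of $\{\zeta=1\}$. Here $V=Y,Z$ for the first choice of $\Pi$, and $V=Y^*,Z^*$ for the second.

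Hence the four fields are bounded in $H^{1/2}_{loc}(U)$, and a subsequence converges a.e. By Lemma \ref{bmo}(ii), $g_n$ and $g_n^*$ then converge in $L^2$. So the right-hand side of \eqref{tail} tends to zero with $\ep_0$, uniformly in $n$. This proves strong convergence.
\end{proof}

\section{The twist of the optimal layers}\label{stw}

Let now $d=3$ and $\gamma=0$. By the Frobenius theorem, $Z\cdot\curl Z$ measures the failure of the planes $Z^\perp$ to be tangent to surfaces. The $H^1$ norm of $Z$ was estimated using derivatives of the data. The point of this section is that the twist can be estimated without them.

\begin{Pro}\label{twist}
Let $N=N(q)$ be large enough. If $B$ is flat with $E\cdot E^*=0$, and $f,f^*\in H^1_{loc}(\Om)$, then
$$\|\zeta^2Z\cdot\curl Z\|_{L^{3/2}}\le M,$$
where $M$ does not depend on $\nabla f$ or $\nabla f^*$.
\end{Pro}

\begin{proof}
\emph{Step 1: the equations in a moving frame.} Put
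$$e_1=\hat Y,\quad e_2=\hat Z,\quad e_3=e_1\times e_2,\qquad t=|Z|/|Y|,\quad\ell=\log t,$$
and define $h,s$ by $\log|Y|=h+s$, $\log|Y^*|=h-s$. Let $\omega=\exp(Ns)=\lambda^{N/2}$. By Lemma \ref{bmo}, $|\ell|\le C\delta$, and $h,s,e_i$ have $BMO$ seminorm at most $C\delta$. By \eqref{H1}, the gradients of $h,s,\ell,e_i$ are in $L^2_{loc}(U)$, also after multiplication by $\omega$.

A subscript $i$ denotes the component of a vector along $e_i$, or the derivative $\partial_i=e_i\cdot\nabla$ of a scalar. Define vector fields $P,Q,R$ by
$$P_i=e_2\cdot\partial_ie_1,\qquad Q_i=e_3\cdot\partial_ie_1,\qquad R_i=e_3\cdot\partial_ie_2.$$
In this frame,
\begin{gather*}
\curl e_1=(Q_2-P_3,\,-Q_1,\,P_1),\qquad\curl e_2=(R_2,\,-P_3-R_1,\,P_2),\\
\dive e_1=P_2+Q_3,\qquad\dive e_2=R_3-P_1,\qquad\dive e_3=-Q_1-R_2,\\
\curl Q=P\times R,\qquad\curl R=Q\times P.
\end{gather*}
Let $\phi=|f|/|X|+|f^*|/|X^*|$, so that $\int_U\omega\phi^2\le M$. Divide the equations $\curl\xi=0$, $\dive\sigma=-f$ by $|Y|$, and the starred ones by $|Y^*|$. This gives
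\begin{equation}\label{pm}
\begin{split}
\curl(e_1\pm\kappa te_2)&=-\nabla(h\pm s)\times(e_1\pm\kappa te_2),\\
\dive(\mu e_1\pm te_2)&=-\nabla(h\pm s)\cdot(\mu e_1\pm te_2)+O(\phi).
\end{split}
\end{equation}
In particular
\begin{equation}\label{ck}
\curl(\kappa e_2)=-\kappa\nabla(h+\ell)\times e_2-t^{-1}\nabla s\times e_1\in L^2_{loc}.
\end{equation}
The product rule is valid for an $H^1$ function times an $L^2$ field with curl in $L^2$. Applied to $\dive(\kappa e_2\times e_2)=0$, it shows that $\curl(\kappa e_2)-\kappa\curl e_2$ is orthogonal to $e_2$. We may thus \emph{define} $\mu_1,\mu_3$ by
\begin{equation}\label{mu13}
\curl(\kappa e_2)=\kappa\curl e_2+\mu_3e_1-\mu_1e_3.
\end{equation}
Expanding $\dive(\kappa e_2\times e_3)$ gives $\dive(\mu e_1)=\mu\dive e_1+\mu_1$. By \eqref{sign}, $\ell_+\kappa e_2=\beta\ell_+e_2$ and $\ell_-\kappa e_2=\alpha\ell_-e_2$. Taking curls, we see that $\mu_1=\mu_3=0$ a.e. on $\{\ell\ne0\}$. The components of \eqref{pm} are
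\begin{equation}\label{sys}
\begin{gathered}
Q_2-P_3=\kappa ts_3,\qquad Q_1=h_3,\qquad h_2-P_1=\kappa ts_1,\qquad\kappa t(P_3+R_1)=s_3,\\
\kappa R_2+\mu_3=\kappa(h_3+\ell_3),\qquad\kappa(\pi+\ell_1)-\mu_1=s_2/t,\\
\mu(\pi+Q_3)+\mu_1=-ts_2+O(\phi),\qquad t(h_2-P_1+\ell_2+R_3)=-\mu s_1+O(\phi),
\end{gathered}
\end{equation}
where $\pi=h_1+P_2$. Eliminating $s_2$ and using $(t^2-1)\mu_1=0$, we get
\begin{equation}\label{elim}
\kappa t^2(\pi+\ell_1)+\mu(\pi+Q_3)=O(\phi).
\end{equation}
Let $G=|\nabla h|+|P|+|Q|+|\nabla\ell|+\phi$. By \eqref{sys},
\begin{equation}\label{ctrl}
s_1,s_3,R_1,R_3=O(G)\ \text{ a.e.},\qquad s_2,R_2=O(G)\ \text{ a.e. on }\{\ell\ne0\}.
\end{equation}
On $\{\ell=0\}$ we have no bound for $s_2$ and $R_2$, so they have to cancel in what follows.

\emph{Step 2: integrations by parts.} Put $\mathcal J=\int\zeta^2\omega G^2<\infty$. We write $H\simeq0$ if
$$\Big|\int\zeta^2\omega H\Big|\le C(N^{-1}+N\delta)\mathcal J+M(1+\mathcal J^{1/2}).$$
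For instance, $O(\delta G^2+\phi G)\simeq0$. We claim that
\begin{enumerate}
\item[(a)] every $2\times2$ minor of the matrix with rows $(h_i),(P_i),(Q_i)$ is $\simeq0$;
\item[(b)] $\ell_1s_2-\ell_2s_1\simeq0$ and $\ell_3R_2-\ell_2R_3\simeq0$;
\item[(c)] $s_3R_1-s_1R_3\simeq0$.
\end{enumerate}

The matrix in (a) is $DV/|V|$, written in the frame, for $V=\exp(h)e_1$. Its minors are combinations of the Cartesian minors, with coefficients that are polynomials in the frame. So (a) follows from Lemma \ref{jac}, applied to $\zeta V$ with the weight $\omega|V|^{-2}$.

For (b) and (c) we use $\dive(V\times V')=V'\cdot\curl V-V\cdot\curl V'$ with $V=\nabla s$, $Q$ or $R$. Each of these is a sum of terms $\chi\nabla\chi'$ with $\chi'\in H^1_{loc}$, and below $\chi V'$ and its curl are always in $L^2$. This justifies the formula.

To get (b), integrate the divergences of $\zeta^2\omega\ell\,\nabla s\times e_3$ and $\zeta^2\omega\ell\,R\times e_1$. The terms in which $\ell$ is not differentiated vanish outside $\{\ell\ne0\}$. They are estimated by \eqref{ctrl} and $|\ell|\le C\delta$.

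For (c), consider
\begin{align*}
S&=R\times\kappa e_2=\kappa(R_1e_3-R_3e_1),\\
T&=R\times e_1+Q\times e_2=-Q_3e_1+R_3e_2+(Q_1-R_2)e_3.
\end{align*}
The divergences of $R\times e_1$ and $Q\times e_2$ are $Q_1R_2+O(G^2)$ and $-Q_1R_2+O(G^2)$, respectively. So $\dive T=O(G^2)$. By \eqref{ck} and \eqref{ctrl},
$$\dive S=t^{-1}(R_2s_3-R_3s_2)+O(G^2)=-\nabla s\cdot T+O(G^2).$$
Consequently
$$\dive\big(\omega(NS+T)\big)=\omega\big(N^2\kappa(s_3R_1-s_1R_3)+O(NG^2)\big).$$
Test this with $\zeta^2/N^2$. Among the terms containing $\nabla\zeta$, only $\int\omega R_2\,\partial_3\zeta^2$ is not covered by \eqref{ctrl}. Substitute $R_2=-Q_1-\dive e_3$ and integrate by parts once more. This produces only $D^2\zeta^2$, $s_3$ and $\partial_3e_3=-Q_3e_1-R_3e_2$. The term is therefore bounded by $M(1+\mathcal J^{1/2})$, and (c) is proved.

\emph{Step 3: positivity.} Up to errors $O(\delta G+\phi)$, equations \eqref{sys} and \eqref{elim} give
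$$R_1=s_3-P_3,\qquad R_3=-2s_1-\ell_2,\qquad Q_2=s_3+P_3,\qquad\ell_1=-2\pi-Q_3.$$
On $\{\ell\ne0\}$ they also give $s_2=\pi+\ell_1$ and $R_2=h_3+\ell_3$, while $\nabla\ell=0$ a.e. on $\{\ell=0\}$. By (a),
$$\pi Q_3\simeq h_3Q_1+P_3Q_2\simeq Q_1^2+P_3^2+P_3s_3.$$
Adding (c) to the first relation in (b), we find
\begin{align*}
0&\simeq s_3^2-s_3P_3+2s_1^2+(2\pi+Q_3)(\pi+Q_3)\\
&\simeq2s_1^2+(s_3+P_3)^2+2P_3^2+3Q_1^2+2\pi^2+Q_3^2.
\end{align*}
Hence $s_1^2,s_3^2,\pi^2,Q_3^2$ and $\ell_1^2$ are all $\simeq0$. By (a) again,
$$|\nabla h|^2+|P|^2+|Q|^2\simeq(\pi+Q_3)^2+(h_2-P_1)^2+(h_3-Q_1)^2+(Q_2-P_3)^2\simeq0.$$
The second relation in (b) reads $\ell_2^2+\ell_3^2+2s_1\ell_2+h_3\ell_3\simeq0$, and so $\ell_2^2+\ell_3^2\simeq0$.

We have shown that $G^2\simeq0$. Choosing $N$ large and then $\delta$ small, we obtain $\mathcal J\le M$. Finally $Z\cdot\curl Z=-|Z|^2(P_3+R_1)=O(|X|^2G)$, and we conclude by H\"older's inequality and Lemma \ref{bmo}(ii).
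\end{proof}

\section{Nonexistence of an optimal coefficient}\label{snon}

We now prove Theorem \ref{main}, with $\delta_0=\delta/4$. The counterexample of \cite[Section 4]{BCM} passes to the limit in a Jacobian. Here we pass to the limit in a helicity integral $\int V\cdot\curl V'$, a quantity familiar from fluid mechanics \cite{Mof}.

\medskip
\emph{Step 1: a twisted laminate.} Assume $0\in\Om$, and take $u\in C_c^\infty(\Om)$ with $u=x_1$ in a ball $B_0$ around $0$. The germ $(x_2+x_2x_3,\,x_3,\,x_1)$ at $0$ preserves orientation. It therefore extends to a diffeomorphism $\Psi$ that equals the identity outside a compact subset of $B_0$. Put $u^*=u\circ\Psi$, $\xi=\nabla u$ and $\xi^*=\nabla u^*$.

The function $\lambda=|\xi|/|\xi^*|$, extended by $1$ outside $B_0$, is smooth and positive. In $B_0$ let $\kappa$ be the point of $[\alpha,\beta]$ closest to $|\xi-\lambda\xi^*|/|\xi+\lambda\xi^*|$, and let $\kappa=\alpha$ elsewhere. Define $\mu,Y,Z$ as in Section \ref{sgen}. These functions are Lipschitz, and
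\begin{equation}\label{sg}
(\mu-\mu')(|Y|^2-|Z|^2)\ge0\qquad\text{for all }\mu'\in[\alpha,\beta].
\end{equation}
Let $A=\mu I-(\mu-\kappa^{-1})\hat Z\otimes\hat Z$, with $A=\beta I$ where $Z=0$. Then $(\mu,A)\in\B$, and the fluxes $\sigma=\mu Y+Z$ and $\sigma^*=(\mu Y-Z)/\lambda$ are Lipschitz. So $f_0=-\dive\sigma$ and $f^*=-\dive\sigma^*$ are bounded.

Near the origin $\xi\cdot\xi^*=0$. There $\kappa=1\in(\alpha,\beta)$ and $Z=\frac12(\nabla x_1-\hat\xi^*)$, which gives
\begin{equation}\label{tw0}
Z\cdot\curl Z=-\tfrac14\quad\text{at the origin}.
\end{equation}

\medskip
\emph{Step 2: this laminate is optimal for a suitable target.} Let $(\mu',A')\in L^\infty(\Om;\B)$ have state $u'$ for the source $f_0$. Write $\dot u=u'-u$, and similarly $\dot\xi,\dot\sigma,\dot\mu$. Define
$$\mathcal H=\lambda(\sigma^*\cdot\dot\xi-\xi^*\cdot\dot\sigma)+\dot\sigma\cdot\dot\xi.$$
With $V=\xi'-Y-A'^{-1}Z$, a direct expansion gives
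$$\mathcal H=A'V\cdot V+(\mu'I-A')Y\cdot Y+(\kappa'I-A'^{-1})Z\cdot Z-\dot\mu(|Y|^2-|Z|^2).$$
All four terms are nonnegative, the last one by \eqref{sg}. Hence
\begin{equation}\label{rig}
\begin{gathered}
|A'Y-\mu'Y|+|A'^{-1}Z-\kappa'Z|+|\dot\xi+\dot\mu Z|+|\dot\sigma-\dot\mu Y|\le C\sqrt{\mathcal H},\\
|\dot\mu|\,\big||Y|^2-|Z|^2\big|\le\mathcal H.
\end{gathered}
\end{equation}
In $B_0$ it follows that $\dot\sigma=K\nabla\dot u+O(\sqrt{\mathcal H})$, where $K=-2Y\otimes Z/(|Y|^2+|Z|^2)$ is Lipschitz. Since $\dive\dot\sigma=0$,
$$\int_\Om f^*\dot u=\int_\Om\frac{\mathcal H}\lambda+\int_{B_0}\dot u\,\dot\sigma\cdot\nabla\frac1\lambda\ge\frac12\int_\Om\frac{\mathcal H}\lambda-c_1\int_\Om\dot u^2.$$
Here we integrated $\dot u\nabla\dot u$ by parts, and $c_1$ does not depend on $(\mu',A')$.

Multiplying $u^*$ by a positive constant multiplies $f^*$, $1/\lambda$ and $c_1$ by that constant, and leaves $\mu,A,Y,Z$ unchanged. So we may assume $c_1\le1/4$. For the target $w_0=u-f^*$ we obtain
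$$\frac12\int_\Om|u'-w_0|^2-\frac12\int_\Om|u-w_0|^2\ge\frac14\int_\Om\dot u^2+\frac12\int_\Om\frac{\mathcal H}\lambda.$$
Thus every relaxed solution for $(f_0,w_0)$ has $u'=u$ and $\mathcal H=0$. By \eqref{rig}, it has $\mu'=\mu$ wherever $\xi\ne0$, and $A'\xi^*=\sigma^*$. Its adjoint state is therefore $u^*$.

\medskip
\emph{Step 3: nearby smooth data.} Choose a ball $B$ centered at $0$ in which $\kappa=1$ and $Z\cdot\curl Z<0$. Take it so small that \eqref{flat} holds with $\delta/4$ in place of $\delta$, for $E=\xi(0)$ and $E^*=\xi^*(0)$. Fix $\zeta\not\equiv0$.

We claim that there are $c_2>0$ and an open neighborhood $\mathcal O$ of $(f_0,w_0)$ in $L^q\times L^q$ such that, for all smooth data in $\mathcal O$ and all their relaxed solutions $(\mu',A')$,
\begin{equation}\label{claim}
B\text{ is flat with the vectors }E,E^*,\qquad\int_U(\mu'-\alpha)(\beta-\mu')\ge c_2.
\end{equation}

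If not, there are smooth data $(f_n,w_n)\to(f_0,w_0)$, with relaxed solutions $(\mu_n,A_n)$ that violate \eqref{claim} for $c_2=1/n$. A subsequence converges to a relaxed solution for $(f_0,w_0)$. By Step 2, $f_n^*=u_n-w_n\to f^*$ in $L^q$, the gradients and fluxes of $u_n,u_n^*$ converge weakly to those of $u,u^*$, and $\kappa_n\rightharpoonup\kappa$ in $B$.

For $\chi\in C_c^\infty(\Om)$ the div-curl lemma gives $\int\chi^2(\sigma_n-\sigma)\cdot(\xi_n-\xi)\to0$. Hence
$$\limsup_n\|\chi(\xi_n-\xi)\|_{L^2}\le(\beta/\alpha-1)\|\chi\xi\|_{L^2},$$
and likewise with stars. So $B$ is flat for large $n$.

By Proposition \ref{half}, we may assume that $Y_n,Z_n,Y_n^*,Z_n^*$ converge in $H^{1/2}_{loc}(U)$ and a.e. By Lemma \ref{bmo}(ii), $\lambda_n$ has a positive finite limit $\lambda_\infty$ a.e. The limits satisfy $\xi=Y_\infty+\kappa Z_\infty$, $\lambda_\infty\xi^*=Y_\infty-\kappa Z_\infty$ and $Y_\infty\cdot Z_\infty=0$. This forces $Y_\infty=Y$ and $Z_\infty=Z$.

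For $c\in\{\alpha,\beta\}$ consider the compactly supported $H^1$ field
$$V_n^c=u_n\nabla\zeta+\zeta(Y_n+cZ_n)=\nabla(\zeta u_n)-\zeta(\kappa_n-c)Z_n.$$
By \eqref{mu13}, $Z_n\cdot\curl(\kappa_nZ_n)=\kappa_nZ_n\cdot\curl Z_n$. Gradients do not contribute to the helicity, so the second expression for $V_n^c$ gives
\begin{equation}\label{hel}
\int V_n^\alpha\cdot\curl V_n^\beta=-\int\zeta^2(\mu_n-\alpha)(\beta-\mu_n)\,Z_n\cdot\curl Z_n.
\end{equation}
The first expression shows that $V_n^c$ converges in $H^{1/2}(\RR^3)$, and the left-hand side of \eqref{hel} is continuous in that space. The same identity holds for the limit, which is smooth in $B$. Therefore
$$\int\zeta^2(\mu_n-\alpha)(\beta-\mu_n)\,Z_n\cdot\curl Z_n\longrightarrow(1-\alpha)(\beta-1)\int\zeta^2Z\cdot\curl Z\ne0.$$
By Proposition \ref{twist} and H\"older's inequality, $(\mu_n-\alpha)(\beta-\mu_n)$ stays away from zero in $L^3(U)$. Being bounded, it also stays away from zero in $L^1(U)$. This contradiction proves the claim.

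\medskip
\emph{Step 4: arbitrary data in $\mathcal O$.} Suppose that \eqref{track} has a solution $a$, with state $v$, for some $(f,w)\in\mathcal O$. Then $(a,aI)$ solves the relaxed problem. Replace $w$ by $w+t(v-w)$, with $t>0$ so small that the data remain in $\mathcal O$. By the strict convexity of the $L^2$ norm, $v$ is now the only optimal state.

Approximate $(f,w)$ by smooth data and pass to the limit in their relaxed solutions. We obtain a relaxed solution with state $v$, for which we now use the notation of Section \ref{sgen}. It satisfies \eqref{claim}, because norms are weakly lower semicontinuous and $(\mu-\alpha)(\beta-\mu)$ is concave. By Lemma \ref{bmo} and \eqref{sign}, there is a set of positive measure on which $\alpha<\mu<\beta$ and $|Y|=|Z|>0$.

Since $A$ and $aI$ have the same state, $\int_\Om(A-aI)\xi\cdot\xi^*=0$. The integrand is nonnegative by \eqref{max}, so $(a,aI)$ is also a maximizer in \eqref{max} a.e. On the set above, the function \eqref{conc} is strictly concave. Hence $a=\mu$ and $aZ=Z/\kappa$ there, that is, $\mu\kappa=1$. This contradicts $\mu\kappa-1=(\mu-\alpha)(\beta-\mu)>0$, and Theorem \ref{main} is proved.\qed

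\begin{Rem}
The restrictions on $\beta/\alpha$ and $q$ are used in Lemmas \ref{bmo} and \ref{key} and in Proposition \ref{twist}. The assumption $d=3$ enters only in the last two sections. We have not proved Theorem \ref{main} for arbitrary contrast, for $2\le q\le3$, or for $d\ge4$. In the plane the obstruction \eqref{hel} has no counterpart.
\end{Rem}

\begin{thebibliography}{99}
\bibitem{All} G. Allaire: \emph{Shape Optimization by the Homogenization Method}. Springer, New York, 2002.
\bibitem{AG} G. Allaire, S. Guti\'errez: Optimal design in small amplitude homogenization. ESAIM M2AN \textbf{41} (2007), 543--574.
\bibitem{Bar} J.~Baranger: Existence de solutions pour des probl\`emes d'optimisation non convexe. J. Math. Pures Appl. \textbf{52} (1973), 377--405.
\bibitem{BCM} G. Buttazzo, J. Casado-D\'iaz, F. Maestre: Optimal coefficients for elliptic PDEs. arXiv:2512.08431.
\bibitem{CM} C. Carstensen, S. M\"uller: Local stress regularity in scalar nonconvex variational problems. SIAM J. Math. Anal. \textbf{34} (2002), 495--509.
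\bibitem{Cas} J. Casado-D\'iaz: Some smoothness results for the optimal design of a two-composite material which minimizes the energy. Calc. Var. Partial Differential Equations \textbf{53} (2015), 649--673.
\bibitem{Cas2} J. Casado-D\'iaz: Smoothness properties for the optimal mixture of two isotropic materials: the compliance and eigenvalue problems. SIAM J. Control Optim. \textbf{53} (2015), 2319--2349.
\bibitem{CLMS} R. Coifman, P.-L. Lions, Y. Meyer, S. Semmes: Compensated compactness and Hardy spaces. J. Math. Pures Appl. \textbf{72} (1993), 247--286.
\bibitem{CRW} R. Coifman, R. Rochberg, G. Weiss: Factorization theorems for Hardy spaces in several variables. Ann. of Math. \textbf{103} (1976), 611--635.
\bibitem{CET} P. Constantin, W. E, E. Titi: Onsager's conjecture on the energy conservation for solutions of Euler's equation. Comm. Math. Phys. \textbf{165} (1994), 207--209.
\bibitem{GKR} J. Goodman, R.V. Kohn, L. Reyna: Numerical study of a relaxed variational problem from optimal design. Comput. Methods Appl. Mech. Engrg. \textbf{57} (1986), 107--127.
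\bibitem{Mof} H.K. Moffatt: The degree of knottedness of tangled vortex lines. J. Fluid Mech. \textbf{35} (1969), 117--129.
\bibitem{Mur} F. Murat: Contre-exemples pour divers probl\`emes o\`u le contr\^ole intervient dans les coefficients. Ann. Mat. Pura Appl. \textbf{112} (1977), 49--68.
\bibitem{MT} F. Murat, L. Tartar: Calculus of variations and homogenization. In \emph{Topics in the Mathematical Modelling of Composite Materials}, Birkh\"auser, Boston, 1997, 139--173.
\bibitem{Ste} E.M. Stein: \emph{Harmonic Analysis}. Princeton University Press, 1993.
\bibitem{Str} J.-O. Str\"omberg: Bounded mean oscillation with Orlicz norms and duality of Hardy spaces. Indiana Univ. Math. J. \textbf{28} (1979), 511--544.
\bibitem{Tar} L. Tartar: Remarks on optimal design problems. In \emph{Calculus of Variations, Homogenization and Continuum Mechanics}, World Scientific, 1994, 279--296.
\end{thebibliography}

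\end{document}
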